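\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ver}{\mathsf{Ver}}
\newcommand{\Learn}{\mathsf{Learn}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries PAC Verification of\\ Convex Sets and Smooth Boundaries}
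\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{MS23} gave a sample-efficient PAC verifier for unions of intervals, and suggested that their technique might extend to other classes with low surface area. We determine how much a prover can help for such classes, under distributions of bounded density on a cube of fixed dimension $n$. First, for convex sets with $n\ge4$, a prover saves at most a constant factor: verification and agnostic learning both take $\Theta(\eps^{-(n+1)/2})$ samples. This holds even if the verifier is improper and the marginal is known to be uniform. Second, for sets with $\beta$-H\"older boundaries we find a phase transition. A prover gives a polynomial saving when $\beta<2-2/n$, and none above this threshold. Third, verifying sets of surface area at most $\Gamma$ with $n\ge3$ takes $\Theta((\Gamma/\eps)^{n/2}/\eps)$ samples. Thus the direct extension of the protocol for intervals can be improved by a factor of $1/\eps$, and no further.
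\end{abstract}

\section{Introduction}

Checking a statistical claim often takes less data than discovering it. Learning a distribution on $d$ points requires about $d$ samples, while testing a proposed description of it requires only about $\sqrt d$. \emph{PAC verification}, introduced by \citet{GRSY21}, asks when supervised learning enjoys a similar saving. A verifier with a small sample interacts with an untrusted prover that has a large one. The verifier must either reject or output a classifier whose loss is within $\eps$ of the best in a class $\cH$.

\citet{MS23} proved that every class of VC dimension $d$ requires $\Omega(\sqrt d/\eps^2)$ verifier samples, and that $O(\sqrt d/\eps^{2.5})$ suffice for unions of $d$ intervals. Their protocol cuts the domain into cells, obtains the cell probabilities from the prover, and checks them with an identity tester. It works because the boundary of a hypothesis meets few cells. They therefore identified low surface area as the relevant property, and asked whether the technique applies to other classes.

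The natural setting for this question is Euclidean space, with a marginal of bounded density. The standard classes with low surface area there are convex sets, monotone sets and sets with smooth boundaries. Their VC dimension is infinite, so the quantity of interest is the exponent of $1/\eps$. We determine this exponent. In every case we study, one of two strategies is optimal: run a multiscale version of the protocol for intervals, or ignore the prover.

\subsection{Our Contributions}

First, we show that low surface area does not guarantee any gap between learning and verifying. For convex sets in dimension $n\ge4$, the verifier needs as many samples as a learner, up to a constant factor (Theorem~\ref{thm:convex}). This holds for any number of rounds and any number of prover samples.

Second, we locate the point at which the gap disappears (Theorem~\ref{thm:holder}). Learning a $\beta$-H\"older boundary becomes steadily cheaper as $\beta$ grows. The cost of verification instead stays at $\Theta(\eps^{-1-n/2})$ throughout the range $1\le\beta<2-2/n$. At $\beta=2-2/n$ the two exponents meet, and from there on they agree.

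Third, we give matching bounds for verifying the class of all sets of a given surface area (Theorem~\ref{thm:surface}). The proofs also settle the sample complexity of verifying monotone classifiers, and of testing uniformity against convex sets (Section~\ref{sec:examples}).

The main technical contribution is the lower bound. The hard distributions of \citet{MS23} place random signs at known locations, and such signs can be detected through collisions. We place the signs along a random surface, chosen so that the verifier cannot tell which pairs of samples to compare.

\subsection{Related Works}

Interactive proofs for distributions originate with \citet{CG18}, who observed that simulating the honest prover transfers testing lower bounds to verification. We use this idea in the form given by \citet{MS23}, who combined it with the bound of \citet{Pan08}. \citet{GRSY21} constructed classes of VC dimension $d$ for which a proper verifier needs $\tilde\Omega(d)$ samples. \citet{GJK24} obtained verifiers that use very few labeled examples when the labels come from a function that the prover can evaluate. Our labels may be noisy, as in \citet{MS23}.

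The closest recent work is that of \citet{BDF26}. They relate PAC verification to identity testing against a class of distinguishers, and give a protocol for disjoint unions of rectangles. They also prove lower bounds from Rademacher complexity, for identity testing and for verifiers that must be sound under every marginal. Their general bounds for testing are a square root apart. Our lower bound for convex sets has no such loss, and it assumes soundness only under the uniform marginal.

Learning rates for smooth boundaries are classical \citep{KT93,MT99}. We include proofs of those that we need, and claim no novelty for them. Our lower bound uses the second moment method \citep[see][]{IS03}. \citet{ACHZ08} hid a signal along a random path whose independent copies rarely meet, building on \citet{BPP98}. \citet{ACD11} obtained lower bounds, tight up to logarithms, for detecting a positive signal along a smooth curve, and noted that they did not know how to extend their approach to surfaces. We treat hypersurfaces, with a signal that oscillates across the surface. The Fourier computation in Lemma~\ref{lem:tangency} is the one behind the Plancherel formula for ridgelets \citep{Can99}.

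Our protocol runs an $\ell_2$ test on nested partitions, an idea that \citet{DKN15} used on the line. It combines the scales into one kernel statistic of the kind studied by \citet{GBR12}.

\subsection{Preliminaries}

\begin{notation}
Fix $n\ge2$ and $M\ge1$. Let $s=n-1$ and $\cX=[0,1]^n$. We write points of $\cX$ as $z=(x,t)$, with $x\in[0,1]^s$. Inner products and $L^p$ norms refer to Lebesgue measure. Implicit constants may depend on $n$, $M$ and the smoothness $\beta$, and $\eps$ is assumed to be small enough in terms of these parameters.
\end{notation}

\subsubsection*{PAC Learning and Verification}

Let $\mathbb{D}_M$ be the set of distributions on $\cX\times\{\pm1\}$ whose marginal on $\cX$ has density at most $M$. Each $\cD\in\mathbb{D}_M$ has a \emph{bias} $g:\cX\to[-M,M]$, namely the marginal density times $\E[y\mid z]$. The loss of a measurable $h:\cX\to\{\pm1\}$ is
\[
 L_\cD(h)=\Pr_{(z,y)\sim\cD}[h(z)\ne y]=\frac{1-\ip{g}{h}}{2}.
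\]
Call $h$ \emph{$\eps$-good} for $\cH$ if $L_\cD(h)\le\inf_{h'\in\cH}L_\cD(h')+\eps$. For $u:\cX\to[-1,1]$, let $\cD_u$ be the distribution with uniform marginal and bias $u$.

\begin{definition}
$\Learn(\cH,\eps)$ is the least number of i.i.d.\ samples with which some algorithm outputs an $\eps$-good hypothesis with probability at least $2/3$, for every $\cD\in\mathbb{D}_M$.
\end{definition}

\begin{definition}[after \citealp{GRSY21}]
Consider a verifier $V$ and a prover $P$ that hold private, independent i.i.d.\ samples from $\cD$, of sizes $m_V$ and $m_P$. They \emph{PAC verify} $\cH$ if the following hold for every $\cD\in\mathbb{D}_M$.
\begin{itemize}
\item \textbf{Completeness.} After interacting with $P$, the verifier outputs an $\eps$-good hypothesis with probability at least $2/3$.
\item \textbf{Soundness.} After interacting with any prover, which may know $\cD$, the verifier rejects or outputs an $\eps$-good hypothesis with probability at least $2/3$.
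\end{itemize}
$\Ver(\cH,\eps)$ is the least $m_V$ for which such a pair exists.
\end{definition}

A verifier can ignore the prover, so $\Ver\le\Learn$. Our lower bounds use only the uniform marginal and allow outputs outside $\cH$. Our upper bounds work for an unknown marginal and output members of $\cH$.

\subsubsection*{Hypothesis Classes}

We identify a set with the function that is $+1$ on it and $-1$ elsewhere. Let $\cC$ be the class of convex subsets of $\cX$. Let $\cS_\Gamma$ be the class of sets with surface area at most $\Gamma$, where surface area means the total variation of the set's indicator function in $(0,1)^n$.

For $f:[0,1]^s\to\R$, let $h_f$ be the set $\{(x,t)\in\cX:t\le f(x)\}$. For $\beta>0$ and $k=\lceil\beta\rceil-1$, let
\[
 \|f\|_{C^\beta}=\max_{|a|\le k}\|\partial^af\|_\infty+\max_{|a|=k}\,\sup_{x\ne x'}\frac{|\partial^af(x)-\partial^af(x')|}{|x-x'|^{\beta-k}}.
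\]
The class of \emph{$\beta$-H\"older boundaries} is $\cB_\beta=\{h_f:\|f\|_{C^\beta}\le1\}$.

\section{Technical Overview}

\subsection{Bounds for Convex Sets and Smooth Boundaries}

\begin{theorem}\label{thm:convex}
Let $n\ge4$. Then $\Ver(\cC,\eps)$ and $\Learn(\cC,\eps)$ are both $\Theta\big(\eps^{-(n+1)/2}\big)$.
\end{theorem}

\begin{proof}[Proof Idea]
The labels are fair coins, except in a layer of thickness $\Theta(\eps)$ along a convex surface. The layer has $K=\Theta(\eps^{-s/2})$ patches, each with an independent sign. A verifier that knew the surface could detect the layer by comparing samples from the same patch, and would need only about $\sqrt K/\eps$ samples.

We hide the surface by randomly lifting and tilting it at every scale. We also make the bias oscillate across the layer, so that two layers that cross at an angle are almost orthogonal. Only patches where two surfaces are nearly tangent then contribute to the second moment. For independent surfaces, the number of such patches has bounded mean and an exponential tail. Detection therefore takes $\Omega(K/\eps)$ samples, which is enough for learning.
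\end{proof}

The next theorem covers $\beta<s$. For $\beta\ge s$, learning already takes only $\eps^{-2}$ samples up to logarithmic factors.

\begin{theorem}\label{thm:holder}
Let $0<\beta<s$, let $\beta^*=2s/n=2-2/n$, and let
\[
 v(\beta)=\begin{cases}
 (3+s/\beta)/2 & \beta\le1,\\
 1+n/2 & 1\le\beta\le\beta^*,\\
 1+s/\beta & \beta\ge\beta^*.
 \end{cases}
\]
Then $\Learn(\cB_\beta,\eps)=\Theta(\eps^{-1-s/\beta})$, and for $\beta\ne\beta^*$,
\[
 \Ver(\cB_\beta,\eps)=\Theta\big(\eps^{-v(\beta)}\big).
\]
For $\beta=\beta^*$ the same upper bound holds, and the lower bound holds up to a factor of $\log^{(n+1)/2}(1/\eps)$.
\end{theorem}

\begin{proof}[Proof Idea]
Over a cube of side $r$, a $\beta$-H\"older surface can be lifted by about $r^\beta$ and tilted by about $r^{\beta-1}$. Suppose that two random surfaces agree to this precision, and pass to the $2^s$ subcubes. In each one, the heights still agree with probability about $2^{-\beta}$, and the $s$ slopes with probability about $2^{-(\beta-1)s}$. The expected number of tangencies is thus multiplied by $2^{2s-\beta n}$ at each scale. Tangencies die out for $\beta>\beta^*$. For $\beta<\beta^*$ they multiply, and a collision test becomes useful.
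\end{proof}

\subsection{Bounds for Sets with Low Surface Area}

The direct extension of the protocol of \citet{MS23} to $\cS_\Gamma$ uses a grid of side about $\eps/\Gamma$ and an identity test in total variation. It takes $O((\Gamma/\eps)^{n/2}/\eps^2)$ samples, which for $n=1$ is their bound. We show exactly how far this can be improved when $n\ge3$.

\begin{theorem}\label{thm:surface}
Let $n\ge3$ and $\Gamma\ge2n+2$. Then
\[
 \Ver(\cS_\Gamma,\eps)=\Theta\big((\Gamma/\eps)^{n/2}/\eps\big),
 \qquad\text{while}\qquad
 \Learn(\cS_\Gamma,\eps)=\Omega\big((\Gamma/\eps)^n\big).
\]
\end{theorem}

\begin{proof}[Proof Idea]
Refining a fine grid changes the approximation of a hypothesis only near its boundary. So the prover's claim needs to be very accurate only on coarse grids, where testing is cheap. The verifier tests all the grids at once, giving more weight to the coarse ones. For the lower bound, we place independent hidden layers in $\Theta(\Gamma^n)$ subcubes.
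\end{proof}

\subsection{Examples}\label{sec:examples}

The following consequences are proved in Section~\ref{sec:together}.

\begin{example}[Monotone classifiers]\label{ex:monotone}
Let $n\ge3$. The class of hypotheses that are nonincreasing in every coordinate takes $\Theta(\eps^{-1-n/2})$ samples to verify, and $\Omega(\eps^{-n})$ samples to learn.
\end{example}

\begin{example}[Testing uniformity against convex sets]\label{ex:uniformity}
Let $n\ge4$, and consider an unknown density on $\cX$ bounded by $2$. Deciding whether it is uniform, or gives some convex set a probability that differs from its volume by at least $\eps$, takes $\Omega(\eps^{-(n+1)/2})$ samples. Up to a constant factor, that many samples suffice to estimate the probabilities of all convex sets to within $\eps$.
\end{example}

For illustration, these are the exponents of $1/\eps$ when $n=4$, so that $\beta^*=3/2$.
\begin{center}
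\begin{tabular}{lccccc}
\toprule
 & $\cB_{1/2}$ & $\cB_1$ & $\cB_{5/4}$ & $\cB_2$ & $\cC$\\
\midrule
Learning & $7$ & $4$ & $3.4$ & $2.5$ & $2.5$\\
Verification & $4.5$ & $3$ & $3$ & $2.5$ & $2.5$\\
\bottomrule
\end{tabular}
\end{center}

\section{A Lower Bound for PAC Verification of Smooth Boundaries}\label{sec:lower}

\subsection{Reduction from Testing}

\begin{definition}
A random function $u:\cX\to[-1,1]$ is \emph{$(\eps,m)$-hard} for $\cH$ if
\begin{enumerate}
\item[(i)] $\sup_{h\in\cH}\ip{u}{h}\ge4\eps$ with probability $1$, and
\item[(ii)] $\E\exp(\lambda\ip{u}{u'})\le\exp(\lambda^2/m^2)$ for all $0\le\lambda\le m$, where $u'$ is an independent copy of $u$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:reduction}
If an $(\eps,m)$-hard function for $\cH$ exists, then $\Ver(\cH,\eps)\ge m/10-\lceil12/\eps^2\rceil$.
\end{lemma}

\begin{proof}
The density of $\cD_u$ with respect to $\cD_0$ is $1+yu(z)$. For an integer $k\le m/10$, the likelihood ratio of the mixture $\E_u\cD_u^k$ to $\cD_0^k$ therefore has second moment
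\[
 \E(1+\ip{u}{u'})^k\le\E\exp(k\ip{u}{u'})\le e^{1/100}.
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:tv}
 \mathsf{TV}\big(\E_u\cD_u^k,\cD_0^k\big)\le\tfrac12\sqrt{e^{1/100}-1}<\tfrac16.
\end{equation}

We now turn a protocol $(V,P)$ into a test, following \citet{MS23}. Run $V$ on samples from the unknown distribution, and run $P$ on simulated samples from $\cD_0$. If $V$ rejects, answer ``biased''. If $V$ outputs $h$, take $\lceil12/\eps^2\rceil$ fresh samples, and answer ``biased'' exactly when the average of $yh(z)$ on them is at least $\eps$. By Chebyshev's inequality, this average deviates from its mean by $\eps$ or more with probability at most $1/12$.

Under $\cD_0$ the mean is zero. By completeness, the test answers ``biased'' with probability at most $1/3+1/12=5/12$. Under $\cD_u$, condition (i) shows that every $\eps$-good $h$ has $\ip{u}{h}\ge2\eps$. By soundness, the test answers ``biased'' with probability at least $2/3-1/12=7/12$. Comparing with \eqref{eq:tv} gives $m_V+\lceil12/\eps^2\rceil>m/10$.
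\end{proof}

Our construction applies to any class that contains all small smooth perturbations of one boundary.

\begin{definition}
A class $\cH$ is \emph{$\beta$-rich} if there are $c_0\in(0,1/8]$ and a continuous $f_0:[0,1]^s\to[1/4,3/4]$ such that $h_{f_0+\varphi}\in\cH$ for every smooth $\varphi$ with $\|\varphi\|_{C^\beta}\le c_0$.
\end{definition}

\begin{theorem}\label{thm:hard}
Let $0<\beta<s$ and let $\cH$ be $\beta$-rich. There is an $(\eps,m)$-hard function for $\cH$, with $m=\Omega(\eps^{-v(\beta)})$ if $\beta\ne\beta^*$, and $m=\Omega(\eps^{-v(\beta)}/\log^{(n+1)/2}(1/\eps))$ if $\beta=\beta^*$. The constants may also depend on $c_0$.
\end{theorem}

The rest of this section proves the theorem.

\subsection{The Construction}\label{sec:construction}

\paragraph{The profile.}
Let $\psi$ be the Legendre polynomial of degree $n$, rescaled to the interval $[0,1]$ and extended by zero. Then $|\psi|\le1$, and $\int t^j\psi(t)\,dt=0$ for $0\le j\le s$. Let $\Psi(t)=\int_0^t\psi$. This function is not identically zero, and $\int_0^1\Psi=\int(1-t)\psi(t)\,dt=0$, so it takes both signs. Fix $c_\psi>0$ and $t_{+1},t_{-1}\in[0,1]$ with
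\[
 \sigma\Psi(t_\sigma)\ge c_\psi\qquad\text{for }\sigma\in\{\pm1\}.
\]
The thickness of the layer will be $\eta=2^{s+1}\eps/c_\psi$.

\paragraph{The scales.}
Let $c_1\in(0,1/8]$ be a constant, to be fixed in Lemma~\ref{lem:witness}. Let $N$ be the largest integer with $\eta2^{\beta N}\le c_1$. Put $r_\ell=2^{-\ell}$ and $w=r_N$, and let $\cQ_\ell$ be the set of dyadic subcubes of $[0,1]^s$ of side $r_\ell$. We call the members of $\cQ_N$ \emph{cells}. Their number is
\[
 K=w^{-s}=\Theta(\eps^{-s/\beta}).
\]
With $\alpha=(\beta+\beta^*)/2$, define amplitudes for $0\le\ell<N$ by
\begin{equation}\label{eq:amplitudes}
 a_\ell=\begin{cases}
 \eta\,(r_\ell/w)^\alpha & \beta>\beta^*,\\
 \eta\,(r_\ell/w)^\beta/N & \beta=\beta^*,\\
 c_1r_\ell^\alpha & \beta<\beta^*.
 \end{cases}
\end{equation}
We have $\eta w^{-\beta}\le c_1$. Also $\alpha<\beta$ in the first case, and $\alpha>\beta$ in the last. So in all three cases
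\begin{equation}\label{eq:budget}
 \eta w^{-\beta}+\sum_{\ell<N}a_\ell r_\ell^{-\beta}\le Cc_1,
\end{equation}
where $C$ depends only on $n$ and $\beta$.

\paragraph{The surface.}
Fix a smooth $\chi:\R^s\to[0,1]$ that equals $1$ on $[-1/2,1/2]^s$ and is supported in $(-1,1)^s$. For a cube $Q$ with center $x_Q$ and side $r$, let $\chi_Q(x)=\chi((x-x_Q)/r)$. This function equals $1$ on $Q$ and is supported in $2Q$, the concentric open cube of side $2r$. For each $\ell<N$ and $Q\in\cQ_\ell$, draw an independent uniform pair $(\xi_Q,\zeta_Q)\in[-1,1]\times[-1,1]^s$. Set
\[
 F(x)=f_0(x)+\sum_{\ell<N}a_\ell\sum_{Q\in\cQ_\ell}\chi_Q(x)\left(\xi_Q+\zeta_Q\cdot\frac{x-x_Q}{r_\ell}\right).
\]

\paragraph{The bias.}
For a cell $I$, let $I^\circ$ be the concentric cube of side $w/2$. Draw independent uniform signs $\sigma_I$, and set
\[
 u(x,t)=\sum_{I\in\cQ_N}\sigma_I\,\mathbf{1}[x\in I^\circ]\,\psi\left(\frac{t-F(x)}{\eta}\right).
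\]

\begin{lemma}\label{lem:witness}
If $c_1$ is small enough, then $0\le F\le1-\eta$, and $u$ satisfies condition (i).
\end{lemma}

\begin{proof}
Let
\[
 f=F+\eta\sum_{I\in\cQ_N}t_{\sigma_I}\chi_{I^\circ}.
\]
We use the following scaling fact. If $r\le1$ and $\|\partial^a\varphi\|_\infty\le br^{-|a|}$ for all $|a|\le\lceil\beta\rceil$, then $\|\varphi\|_{C^\beta}=O(br^{-\beta})$. Indeed, a derivative of order $k=\lceil\beta\rceil-1$ changes between $x$ and $x'$ by at most
\[
 O\big(br^{-k}\min\{1,|x-x'|/r\}\big)\le O\big(br^{-\beta}|x-x'|^{\beta-k}\big).
\]
At most $2^s$ of the sets $2Q$ of a given level contain any one point. So the fact applies to level $\ell$ of $F$ with $b=O(a_\ell)$ and $r=r_\ell$. It applies to $f-F$ with $b=O(\eta)$ and $r=w$. By \eqref{eq:budget}, we can fix $c_1$ so that $F-f_0$ and $f-f_0$ always have $C^\beta$ norm at most $c_0$. Then $h_f\in\cH$ and $1/8\le F\le7/8\le1-\eta$.

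For $x\in I^\circ$ we have $f(x)=F(x)+\eta t_{\sigma_I}$. Since $\int\psi=0$,
\[
 \int_0^1u(x,t)h_f(x,t)\,dt=2\eta\sigma_I\Psi(t_{\sigma_I})\ge2\eta c_\psi.
\]
The cubes $I^\circ$ have total volume $2^{-s}$, so $\ip{u}{h_f}\ge2^{1-s}\eta c_\psi=4\eps$.
\end{proof}

\subsection{Counting Tangencies}

Let $u'$ be an independent copy of $u$, with surface $F'$ and signs $\sigma'_I$. Let $R(a)=\int\psi(t)\psi(t+a)\,dt$. Integrating over $t$ gives
\begin{equation}\label{eq:overlap}
 \ip{u}{u'}=\frac{\eta}{K}\sum_{I\in\cQ_N}\sigma_I\sigma_I'b_I,
 \qquad\text{where}\quad
 b_I=w^{-s}\int_{I^\circ}R\left(\frac{F(x)-F'(x)}{\eta}\right)dx.
\end{equation}
Note that $|b_I|\le1$. The sum $Z=\sum_Ib_I^2$ plays the role of the number of tangencies. In the next two lemmas $F'$ is fixed, and expectations are over $F$.

The first lemma shows that a single random affine function makes a tangency unlikely, whatever the rest of the surface does.

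\begin{lemma}\label{lem:tangency}
There is a constant $C_n$ with the following property. Let $\ell<N$, let $Q\in\cQ_\ell$, and let $I\subseteq Q$ be a cell. For any values of all the pairs other than $(\xi_Q,\zeta_Q)$, the conditional expectation of $b_I^2$ is at most
\[
 p_\ell:=C_n\,\frac{\eta}{a_\ell}\,\min\left\{1,\left(\frac{\eta r_\ell}{a_\ell w}\right)^s\right\}.
\]
\end{lemma}

\begin{proof}
Substitute $x=x_I+w\bar x$, where $\bar x\in I_*=[-1/4,1/4]^s$. Since $\chi_Q=1$ on $I$,
\[
 b_I=b(\xi,\zeta):=\int_{I_*}R\big(G(\bar x)+\xi+\zeta\cdot\bar x\big)\,d\bar x,
\]
where the real function $G$ is fixed by the conditioning, and
\[
 \xi=\frac{a_\ell}{\eta}\left(\xi_Q+\zeta_Q\cdot\frac{x_I-x_Q}{r_\ell}\right),
 \qquad
 \zeta=\frac{a_\ell w}{\eta r_\ell}\,\zeta_Q.
\]
The density of $\zeta$ is at most $(\eta r_\ell/(a_\ell w))^s$, and the density of $\xi$ given $\zeta$ is at most $\eta/a_\ell$. It therefore suffices to bound $\sup_\zeta\int_\R b^2\,d\xi$ and $\int_{\R^s}\int_\R b^2\,d\xi\,d\zeta$ by constants that do not depend on $G$.

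The Fourier transform of $R$ is $|\hat\psi|^2$. Plancherel's theorem in $\xi$ gives
\[
 \int_\R b(\xi,\zeta)^2\,d\xi=\int_\R|\hat\psi(\omega)|^4\left|\int_{I_*}e^{2\pi i\omega G(\bar x)}e^{2\pi i\omega\zeta\cdot\bar x}\,d\bar x\right|^2d\omega.
\]
This is at most $\int|\hat\psi|^4\le\int|\hat\psi|^2\le1$, which is the first bound.

For $\omega\ne0$, the inner integral is the Fourier transform of $\mathbf{1}_{I_*}e^{2\pi i\omega G}$ at the point $-\omega\zeta$. This function has $L^2$ norm at most $1$. Integrating over $\zeta$ and applying Plancherel's theorem again,
\[
 \int_{\R^s}\int_\R b(\xi,\zeta)^2\,d\xi\,d\zeta\le\int_\R|\hat\psi(\omega)|^4|\omega|^{-s}\,d\omega.
\]
The vanishing moments of $\psi$ give $\hat\psi(\omega)=O(|\omega|^{s+1})$ near zero, so the right side is finite.
\end{proof}

The second lemma turns these bounds on expectations into an exponential moment. Put $p_N=1$ and
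\[
 \Lambda=8^s\sum_{\ell=0}^N(r_\ell/w)^sp_\ell.
\]

\begin{lemma}\label{lem:moment}
For $0\le\theta\le1/(2\Lambda)$, we have $\E e^{\theta Z}\le e^{2\theta\Lambda}$.
\end{lemma}

\begin{proof}
Assume $\theta>0$. Divide each $\cQ_\ell$ into $2^s$ groups, according to the parities of a cube's coordinates in the grid. Within a group, the sets $2Q$ are disjoint. Reveal the pairs $(\xi_Q,\zeta_Q)$ one group at a time, in order of increasing $\ell$. There are $i^*=2^sN$ steps. Let $\cF_i$ be the $\sigma$-algebra generated by the first $i$ steps, and let $Z_i=\E[Z\mid\cF_i]$. Then $Z_{i^*}=Z$, and Lemma~\ref{lem:tangency} gives $Z_0\le Kp_0\le\Lambda$.

Consider a step $i$ that reveals a group of level $\ell$. Every cell satisfies $\E[b_I^2\mid\cF_i]\le p_{\ell+1}$. For $\ell+1<N$ this follows from Lemma~\ref{lem:tangency}, because level $\ell+1$ is still hidden. For $\ell+1=N$ it follows from $|b_I|\le1$.

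Since $r_\ell/2$ is a multiple of $w$, each $I^\circ$ is contained in $2Q$ or disjoint from it. For each $Q$ in the current group, define
\[
 Y_Q=\sum_{I:\,I^\circ\subseteq2Q}\E[b_I^2\mid\cF_i].
\]
Then $0\le Y_Q\le d_i:=(2r_\ell/w)^sp_{\ell+1}$. Given $\cF_{i-1}$, the variable $Y_Q$ is a function of $(\xi_Q,\zeta_Q)$ alone. So the $Y_Q$ are conditionally independent, and the remainder $Z_i-\sum_QY_Q$ is nonnegative and $\cF_{i-1}$-measurable.

If $0\le\vartheta\le1/d_i$, then $e^{\vartheta Y_Q}\le1+\vartheta Y_Q+\vartheta^2Y_Q^2\le1+\vartheta(1+\vartheta d_i)Y_Q$. Taking conditional expectations and multiplying over $Q$, we obtain
\begin{equation}\label{eq:step}
 \E[e^{\vartheta Z_i}\mid\cF_{i-1}]\le\exp\big(\vartheta(1+\vartheta d_i)Z_{i-1}\big).
\end{equation}

Because $d_i=4^s(r_{\ell+1}/w)^sp_{\ell+1}$ and each level has $2^s$ steps, $\sum_id_i\le\Lambda$. Define $\theta_{i^*}=\theta$ and $\theta_{i-1}=\theta_i(1+\theta_id_i)$. Then $1/\theta_{i-1}\ge1/\theta_i-d_i$, and so $1/\theta_i\ge1/\theta-\Lambda\ge1/(2\theta)$ for all $i$. In particular $\theta_i\le2\theta\le1/d_i$, and \eqref{eq:step} applies at every step with $\vartheta=\theta_i$. Hence $\E e^{\theta Z}\le e^{\theta_0Z_0}\le e^{2\theta\Lambda}$.
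\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Condition (i) is Lemma~\ref{lem:witness}. For condition (ii), let
\[
 m=\frac{K}{\eta\sqrt\Lambda}.
\]
Given $0\le\lambda\le m$, put $\theta=\lambda^2\eta^2/(2K^2)\le1/(2\Lambda)$. Average over the signs in \eqref{eq:overlap} using $\cosh a\le e^{a^2/2}$, and then apply Lemma~\ref{lem:moment} for each $F'$. This gives
\[
 \E\exp(\lambda\ip{u}{u'})\le\E e^{\theta Z}\le e^{2\theta\Lambda}=\exp(\lambda^2/m^2).
\]

It remains to bound $\Lambda$. The term with $\ell=N$ is a constant. For $\ell<N$,
\begin{equation}\label{eq:terms}
 (r_\ell/w)^sp_\ell=C_n\min\big\{(\eta/a_\ell)^n(r_\ell/w)^{2s},\ (\eta/a_\ell)(r_\ell/w)^s\big\}.
\end{equation}
We substitute the amplitudes from \eqref{eq:amplitudes}.
\begin{itemize}
\item If $\beta>\beta^*$, the first expression in the minimum is $(r_\ell/w)^{2s-\alpha n}$. Since $\alpha n>2s$, we get $\Lambda=O(1)$. So $m=\Omega(K/\eps)=\Omega(\eps^{-1-s/\beta})$.
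\item If $\beta=\beta^*$, the first expression is $N^n$. So $\Lambda=O(N^{n+1})$, where $N=O(\log(1/\eps))$.
\item If $\beta<\beta^*$, then $\alpha n<2s$ and $\alpha<\beta^*\le s$. Summed over $\ell$, the two expressions in \eqref{eq:terms} give $O(\eps^nK^2)$ and $O(\eps K)$. Both $\eps^nK^2$ and $\eps K$ are $\Omega(1)$, so $\Lambda=O(\min\{\eps^nK^2,\eps K\})$. Therefore
\[
 m=\Omega\big(\max\{\eps^{-1-n/2},\ \eps^{-(3+s/\beta)/2}\}\big)=\Omega(\eps^{-v(\beta)}).\qedhere
\]
\end{itemize}
\end{proof}

\section{Verification of Sets with Low Surface Area}

\subsection{A Multiscale Protocol}

Let $\Pi_0,\Pi_1,\dots$ be finite partitions of $\cX$ into parts of positive volume, each refining the previous one. Let $E_j$ be the operator that replaces a function by its average on each part of $\Pi_j$. It is an orthogonal projection of rank $|\Pi_j|$.

\begin{theorem}\label{thm:protocol}
Let $A,B\ge1$ and $\kappa>2$. Suppose that for all $j\ge0$ and $h\in\cH$,
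\[
 |\Pi_j|\le B2^{\kappa j}\qquad\text{and}\qquad\|h-E_jh\|_1\le A2^{-j}.
\]
Then $\cH$ can be PAC verified with a single message, $m_V=O(\sqrt B\,\eps^{-1-\kappa/2})$ and $m_P=O(B\eps^{-1-\kappa})$. The constants depend only on $A$, $\kappa$ and $M$.
\end{theorem}

\begin{proof}
We analyze the protocol of Appendix~\ref{app:protocol}, with the following parameters. Let $J$ be the least integer with $MA2^{-J}\le\eps/4$. Let $\cV$ be the range of $E_J$. Put $\gamma=(2+\kappa)/4$, so that $1<\gamma<\kappa/2$, and define an operator on $\cV$ by
\[
 T=\sum_{j=0}^J2^{\gamma(J-j)}E_j.
\]
Since $\gamma<\kappa/2$, its Hilbert--Schmidt norm and trace satisfy
\[
 \|T\|_\HS\le\sum_{j=0}^J2^{\gamma(J-j)}\sqrt{|\Pi_j|}=O(\sqrt B\,\eps^{-\kappa/2}),
 \qquad
 \operatorname{tr}T=O(B\eps^{-\kappa}).
\]
Let $C_1=4A/(1-2^{1-\gamma})$ and $\tau=\eps^22^J/(16C_1)=\Theta(\eps)$. Set
\[
 m_V=1+\lceil200M\|T\|_\HS/\tau\rceil,\qquad m_P=\lceil24M\operatorname{tr}T/\tau\rceil.
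\]
These are of the stated order.

The prover's message is a function $\tilde g\in\cV$, which is independent of the verifier's sample. Let $g$ be the true bias, and write $e=E_Jg-\tilde g$ and $\nu=\ip{e}{Te}$.

\medskip\noindent\emph{If $\nu\le\tau$, then any hypothesis that the verifier outputs is $\eps$-good.}
Fix $h\in\cH$. Let $h_0=E_0h$, and let $h_j=E_jh-E_{j-1}h$ for $j\ge1$. For $j\ge1$,
\[
 \|h_j\|_2^2\le\|h-E_{j-1}h\|_2^2\le2\|h-E_{j-1}h\|_1\le4A2^{-j},
\]
and also $\|h_0\|_2^2\le1\le4A$. By Cauchy--Schwarz and $\gamma>1$,
\[
 \ip{e}{E_Jh}^2=\Big(\sum_{j=0}^J\ip{E_je}{h_j}\Big)^2
 \le\nu\sum_{j=0}^J2^{-\gamma(J-j)}\|h_j\|_2^2
 \le\nu C_12^{-J}\le(\eps/4)^2.
\]
Therefore
\[
 |\ip{g-\tilde g}{h}|\le|\ip{g}{h-E_Jh}|+|\ip{e}{E_Jh}|\le\eps/2.
\]
The verifier's output maximizes $\ip{\tilde g}{\cdot}$ over $\cH$ to within $\eps$. So it maximizes $\ip{g}{\cdot}$ to within $2\eps$, which means that it is $\eps$-good.

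\medskip\noindent\emph{The verifier's statistic estimates $\nu$.}
For $z\in\cX$, let $\phi_z\in\cV$ be the indicator of the part of $\Pi_J$ containing $z$, divided by the volume of that part. Then $\E[y\phi_z]=E_Jg$, and $\ip{\phi_z}{\varphi}=\varphi(z)$ for $\varphi\in\cV$. Fix $\tilde g$. The verifier computes
\[
 W_i=T^{1/2}(y_i\phi_{z_i}-\tilde g),\qquad
 U=\frac{1}{m_V(m_V-1)}\sum_{i\ne i'}\ip{W_i}{W_{i'}}.
\]
The $W_i$ are i.i.d.\ with mean $\mu=T^{1/2}e$, so $\E U=\|\mu\|_2^2=\nu$. Their covariance $\Sigma$ does not depend on $\tilde g$, and for $\varphi\in\cV$ it satisfies
\[
 \ip{\varphi}{\Sigma\varphi}\le\E\big[(T^{1/2}\varphi)(z)^2\big]\le M\ip{\varphi}{T\varphi}.
\]
Thus $0\preceq\Sigma\preceq MT$, and so $\|\Sigma\|_{\mathrm{op}}\le\|\Sigma\|_\HS\le M\|T\|_\HS$. Expanding each $W_i$ around $\mu$ gives
\[
 \operatorname{Var}U=\frac{4\ip{\mu}{\Sigma\mu}}{m_V}+\frac{2\|\Sigma\|_\HS^2}{m_V(m_V-1)}\le\frac{\nu\tau}{50}+\frac{\tau^2}{20000}.
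\]
The verifier rejects when $U>\tau/2$. By Chebyshev's inequality, it rejects with probability at least $5/6$ if $\nu>\tau$, and with probability at most $1/6$ if $\nu\le\tau/4$. Together with the previous step, this proves soundness.

For completeness, the honest message is an average of $m_P$ independent copies of $y\phi_z$. Hence $\E\nu=\operatorname{tr}\Sigma/m_P\le\tau/24$, and $\nu\le\tau/4$ with probability at least $5/6$. By a union bound, the verifier outputs an $\eps$-good hypothesis with probability at least $2/3$.
\end{proof}

\subsection{Proofs of the Main Results}\label{sec:together}

The bounds on learning come from Lemmas~\ref{lem:learn-upper} and~\ref{lem:learn-lower} in Appendix~\ref{app:learning}. Since $v(\beta)>2$ for $\beta<s$, the term $\lceil12/\eps^2\rceil$ in Lemma~\ref{lem:reduction} is negligible in each application below.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
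Let $f_0(x)=3/4-|x|^2/(2s)$, whose Hessian is $-1/s$ times the identity. If $\|\varphi\|_{C^2}\le s^{-3/2}$, then the Hessian of $\varphi$ has operator norm at most $1/s$. In that case $f_0+\varphi$ is concave, and $h_{f_0+\varphi}$ is a convex set. So $\cC$ is $2$-rich.

For $n\ge4$ we have $\beta^*<2<s$ and $v(2)=(n+1)/2$. Theorem~\ref{thm:hard} and Lemma~\ref{lem:reduction} give $\Ver(\cC,\eps)=\Omega(\eps^{-(n+1)/2})$. Lemma~\ref{lem:learn-upper} gives $\Learn(\cC,\eps)=O(\eps^{-(n+1)/2})$. Since $\Ver\le\Learn$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
The class $\cB_\beta$ is $\beta$-rich, with $f_0=1/2$. Theorem~\ref{thm:hard} and Lemma~\ref{lem:reduction} give the lower bounds on verification. Lemmas~\ref{lem:learn-upper} and~\ref{lem:learn-lower} give the learning rate, and hence the upper bound on verification for $\beta\ge\beta^*$.

For $\beta<\beta^*$, put $b=\min\{\beta,1\}$. Let $\Pi_j$ consist of the dyadic boxes with side $2^{-\lceil j/b\rceil}$ in the first $s$ coordinates and height $2^{-j}$. If $\|f\|_{C^\beta}\le1$, then $f$ varies by $O(2^{-j})$ over the base of a box. Its graph thus meets $O(1)$ boxes in each vertical column, and $\|h_f-E_jh_f\|_1=O(2^{-j})$. Theorem~\ref{thm:protocol}, with $B=2^s$ and $\kappa=1+s/b>2$, gives $m_V=O(\eps^{-(3+s/b)/2})=O(\eps^{-v(\beta)})$.
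\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surface}]
For the upper bound, let $\Pi_j$ be the grid of side $2^{-j}/\lceil\Gamma\rceil$. The Poincar\'e inequality states that on a cube of side $r$, the $L^1$ distance of a function from its mean is at most $O(r)$ times its total variation in the open cube \citep[Chapter 3]{AFP00}. Summing over the grid gives $\|h-E_jh\|_1=O(2^{-j})$ for $h\in\cS_\Gamma$. Apply Theorem~\ref{thm:protocol} with $B=\lceil\Gamma\rceil^n$ and $\kappa=n$.

For the lower bound, note that $1<\beta^*$ when $n\ge3$. So Theorem~\ref{thm:hard} gives an $(\eps,m)$-hard function $u$ for $\cB_1$, with $m=\Omega(\eps^{-1-n/2})$. Let $q=\lfloor\Gamma/(2n+2)\rfloor$. Divide $\cX$ into $q^n$ equal cubes, and form $\bar u$ by placing an independent rescaled copy of $u$ in each.

A set in $\cB_1$ has boundary of area at most $2n+2$, including the part on the faces of $\cX$. The union of the $q^n$ rescaled sets from Lemma~\ref{lem:witness} therefore has surface area at most $q^nq^{-s}(2n+2)\le\Gamma$. Its inner product with $\bar u$ is at least $4\eps$. Moreover, $\ip{\bar u}{\bar u'}$ is the average of $q^n$ independent copies of $\ip{u}{u'}$, so
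\[
 \E\exp(\lambda\ip{\bar u}{\bar u'})\le\exp\big(\lambda^2/(q^nm^2)\big)\qquad\text{for }0\le\lambda\le q^nm.
\]
Thus $\bar u$ is $(\eps,q^{n/2}m)$-hard for $\cS_\Gamma$, and Lemma~\ref{lem:reduction} gives the bound on verification. Lemma~\ref{lem:learn-lower} gives the bound on learning, since $q^nK/\eps=\Theta((\Gamma/\eps)^n)$.
\end{proof}

\begin{proof}[Proof of Examples~\ref{ex:monotone} and~\ref{ex:uniformity}]
The indicator of a monotone set has variation at most $1$ on every axis-parallel line. So the set has surface area at most $n$, and the upper bound argument for Theorem~\ref{thm:surface} applies. The class is $1$-rich with $f_0(x)=3/4-\sum_ix_i/(2s)$, which gives both lower bounds.

For uniformity testing, let $u$ be the hard function for $\cC$. Since $\int\psi=0$, we have $\int u=0$, so $1+u$ is a density bounded by $2$. The integral of $u$ over the convex set $h_f$ of Lemma~\ref{lem:witness} is $\ip{u}{h_f}/2\ge2\eps$. Also $\int(1+u)(1+u')=1+\ip{u}{u'}$, so the proof of \eqref{eq:tv} applies to these densities unchanged. The estimation bound is Lemma~\ref{lem:learn-upper} with $M=2$ and all labels equal to $+1$.
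\end{proof}

\section{Discussion and Future Work}

Discretization followed by identity testing, once it is made multiscale, is optimal for sets of bounded surface area, for monotone sets and for rough boundaries. For convex sets in dimension at least $4$, and for H\"older boundaries with $\beta^*<\beta<s$, no protocol improves on learning by more than a constant factor.

Several questions remain. We have not determined the logarithmic factor at $\beta=\beta^*$. Our theorems also omit the borderline cases of convex sets in dimension $3$ and sets of bounded surface area in the plane. Our constants depend on $n$, so the results do not address noise sensitivity in high dimension.

Finally, the honest prover for $\cB_1$ uses $O(\eps^{-n-1})$ samples, while a learner needs $\Theta(\eps^{-n})$. It would be interesting to know whether an optimal verifier forces this extra cost on the prover.

\appendix

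\section{Protocol for Sets with Low Surface Area}\label{app:protocol}

\noindent\textbf{Assumptions:} $\cV$, $T$, $\tau$, $\phi_z$, $m_V$ and $m_P$ are as in the proof of Theorem~\ref{thm:protocol}.

\medskip\noindent\textsc{Prover}, given $(z_i,y_i)_{i\le m_P}$:
\begin{enumerate}
\item Send the signed histogram $\tilde g=\frac1{m_P}\sum_iy_i\phi_{z_i}$.
\end{enumerate}

\noindent\textsc{Verifier}, given its own sample $(z_i,y_i)_{i\le m_V}$:
\begin{enumerate}
\item Receive $\tilde g$. Reject if the message does not describe an element of $\cV$.
\item Compute $U$, the average of $\ip{y_i\phi_{z_i}-\tilde g}{T(y_{i'}\phi_{z_{i'}}-\tilde g)}$ over all pairs $i\ne i'$.
\item Reject if $U>\tau/2$.
\item Output any $h\in\cH$ with $\ip{\tilde g}{h}\ge\sup_{h'\in\cH}\ip{\tilde g}{h'}-\eps$.
\end{enumerate}
We make no claim about the running time of the last step.

\section{Learning Without a Prover}\label{app:learning}

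We use two classical covering bounds. The unit ball of $C^\beta([0,1]^s)$ has an $r$-net in the supremum norm of size $\exp(O(r^{-s/\beta}))$ \citep{KT59}. The nonempty closed convex subsets of $\cX$ have an $r$-net in the Hausdorff metric of size $\exp(O(r^{-s/2}))$ \citep{Bro76}. In both cases, distance $r$ implies that the hypotheses are within $O(r)$ in $L^1$.

\begin{lemma}\label{lem:learn-upper}
Let $(\cH,\rho)$ be $(\cB_\beta,s/\beta)$ or $(\cC,s/2)$, and suppose $\rho>1$. With $O(\eps^{-1-\rho})$ samples, one can estimate $\ip{g}{h}$ to within $\eps$ for all $h\in\cH$ simultaneously, with probability at least $2/3$. In particular, $\Learn(\cH,\eps)=O(\eps^{-1-\rho})$.
\end{lemma}

\begin{proof}
Let $\cH_j\subseteq\cH$ be a $2^{-j}$-net in $L^1$ with $\ln|\cH_j|=O(2^{\rho j})$. Let $J$ be least with $M2^{-J}\le\eps/2$. Given $k$ samples, estimate $\ip{g}{h}$ by the empirical mean of $yh'(z)$, where $h'\in\cH_J$ is nearest to $h$. Passing from $h$ to $h'$ costs at most $\eps/2$.

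For $j\ge1$ and $h\in\cH_j$, let $\pi_j(h)\in\cH_{j-1}$ be nearest to $h$. Put $\pi_0(h)=0$. Each member of $\cH_J$ is a sum of differences $h-\pi_j(h)$, one for each level $0\le j\le J$. At level $j$ there are at most $|\cH_j|$ functions $y(h-\pi_j(h))(z)$. Each is bounded by $2$ and has second moment $O(2^{-j})$. By Theorem~\ref{thm:maximal}, the expected largest estimation error over $\cH_J$ is at most
\[
 \sum_{j=0}^JO\left(\sqrt{\frac{2^{(\rho-1)j}}{k}}+\frac{2^{\rho j}}{k}\right)
 =O\left(\sqrt{\frac{\eps^{1-\rho}}{k}}+\frac{\eps^{-\rho}}{k}\right).
\]
This is at most $\eps/6$ when $k$ is a large enough multiple of $\eps^{-1-\rho}$, and Markov's inequality gives the first claim. When all the estimates are accurate, a hypothesis with the largest estimate is $\eps$-good.
\end{proof}

\begin{lemma}\label{lem:learn-lower}
If $\cH$ is $\beta$-rich and $0<\beta<s$, then $\Learn(\cH,\eps)=\Omega(K/\eps)=\Omega(\eps^{-1-s/\beta})$. In the setting of the proof of Theorem~\ref{thm:surface}, $\Learn(\cS_\Gamma,\eps)=\Omega(q^nK/\eps)$.
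\end{lemma}

\begin{proof}
For the first claim, let $u$ be as in Section~\ref{sec:construction} and let $K'=K$. For the second, use $\bar u$ in place of $u$ and let $K'=q^nK$. Fix the surfaces. The bias is supported on $K'$ disjoint patches, each of volume at most $\eta/K'$ and each with an independent sign.

Suppose that a learner takes $k$ samples from $\cD_u$ and outputs $h$. The expected number of patches that contain a sample is at most $k\eta$, and each contributes at most $\eta/K'$ to $|\ip{u}{h}|$. Given the samples and $h$, the signs of the other patches are independent and uniform. Their total contribution therefore has second moment at most $\eta^2/K'$. Hence
\[
 \E|\ip{u}{h}|\le\frac{k\eta^2}{K'}+\frac{\eta}{\sqrt{K'}}.
\]
A successful learner has $\ip{u}{h}\ge2\eps$ with probability at least $2/3$, so the left side is at least $4\eps/3$. Since $\eta=\Theta(\eps)$ and $K'\ge K\to\infty$ as $\eps\to0$, we get $k=\Omega(K'/\eps)$.
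\end{proof}

\section{Concentration of Measure}

\begin{theorem}[{\citealp[Lemma 19.33]{vdV98}}]\label{thm:maximal}
Let $X_1,\dots,X_k$ be i.i.d., and let $\mathcal{G}$ be a finite set of measurable functions such that $|\varphi|\le b$ and $\E\varphi(X_1)^2\le\sigma^2$ for all $\varphi\in\mathcal{G}$. For a universal constant $C$,
\[
 \E\max_{\varphi\in\mathcal{G}}\left|\frac1k\sum_{i=1}^k\varphi(X_i)-\E\varphi(X_1)\right|
 \le C\left(\sigma\sqrt{\frac{\ln(1+|\mathcal{G}|)}{k}}+\frac{b\ln(1+|\mathcal{G}|)}{k}\right).
\]
\end{theorem}

\end{document}
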